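# An Exact Worst-Case Criterion for State Estimation of Nonlinear Networks with Time-Varying Norm-bounded Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the states of a coupled network with Gaussian noise and time-varying norm-bounded uncertainties can be estimated with bounded mean-square error (MSE). The nominal dynamics is known, and its increments obey a norm bound with constant matrices. Neither the states nor the uncertain terms are assumed to be bounded. A single index $\theta^\star$, built from the growth rates of the nodes and of the zero dynamics, decides the problem. If $\theta^\star<1$ and the communication graph is strongly connected, an estimator with one exchange between neighbors per step has bounded MSE. If $\theta^\star\ge1$, the model class contains a nominal dynamics for which every estimator, even a centralized or adaptive one, has unbounded MSE under some uncertainty. For linear nominal dynamics on a strongly connected graph, the criterion is exact for each individual network, and the minimax root-mean-square error at step $k$ is $(\max\{1,\theta^\star\}+o(1))^k$. In that case, with gains designed off-line, both limits are attained by exchanging the local estimates and one further scalar.

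## I. Introduction

State estimation for complex networks must cope with coupling, nonlinearities and model errors at the same time. Model errors are especially troublesome because their effect is proportional to the state. If a network contains integrators or unstable modes, a small parameter error produces an unbounded disturbance. The existing remedies fall into two groups.

The first group keeps the uncertain term small. Robust Kalman filters obtain their error bounds for quadratically stable plants [2], [3]. For networks, following the variance-constrained designs [4], [5], Duan, Wang, Duan and Chen [1] derived a distributed estimator from regularized least squares. Their main performance result [1, Theorem 3] bounds the MSE when the model uncertainty is zero. It needs constant matrices, nonsingular and observable local dynamics, and a sufficient coupling condition involving $\sqrt{N(N-1)}$, where $N$ is the number of nodes. Uncertainty is admitted in [1, Corollary 3] by assuming that its product with the state is uniformly bounded. Other sufficient criteria are available for partition-based filters [6], [7], for the detectability of large nonlinear networks [8], and for distributed contraction observers [9]. These do not address model errors multiplying an unbounded state.

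The second group treats the uncertain term as an unknown input and cancels it [10]. For linear systems, cancellation is possible exactly under a rank condition and a minimum-phase condition [11], [12]. Distributed versions have also been developed [13]. These conditions are necessary when the input is arbitrary. An uncertain term is not arbitrary, since its size is limited by the local state.

Thus neither group tells when a bounded MSE is impossible. This paper answers that question for the model class of [1, Theorem 3], with the uncertainty restored. The difficulty lies in the converse. A single uncertainty sequence must make several nodes large at the same times, while keeping enough freedom to hide an error from all sensors.

The contributions are as follows.

1. The sufficient criterion of [1] is replaced by one that is necessary and sufficient for the model class, including the boundary case (Theorem 2). Nonsingularity, local observability, weak coupling and boundedness of the uncertain term are not assumed.
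2. For linear nominal dynamics, the exponential growth rate of the minimax error is found exactly (Theorem 3).
3. On strongly connected graphs, these limits are attained with one exchange per step (Theorem 1). For linear nominal dynamics, the on-line computation is cheaper than in [1]. In the general nonlinear case, the estimator relays measurements and solves a network-wide least-squares problem.

The estimators differ from that of [1] and are assembled from known ideas, credited below. The main new content is the pair of matching lower bounds.

Section II formulates the problem, Section III presents the results, Section IV works out an example, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations and Useful Lemmas

The symbol $\|\cdot\|$ denotes the 2-norm, and $\|q\|_P^2=q^\top Pq$. The pseudoinverse of $P$ is $P^\dagger$, and its spectral radius is $\mathrm{sr}(P)$. A maximum over the empty set is zero. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on the network, but not on time or on the realized noises and uncertainties.

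**Lemma 1** (Berger–Wang [14]). For a bounded set of square matrices,
$$\lim_{m\to\infty}\sup\|M_1\cdots M_m\|^{1/m}=\limsup_{m\to\infty}\ \sup\ \mathrm{sr}(M_1\cdots M_m)^{1/m},$$
where the factors range over the set.

**Lemma 2** (Carbery–Wright [15]). Let $\Theta$ be uniform on a convex body, and let $\ell\ge1$. There is a constant $c$, depending only on the body and $\ell$, such that
$$\mathbb P\{|\varphi(\Theta)|\le s\,[\varphi]\}\le c\,s^{1/\ell},\qquad s>0,$$
for every nonzero real polynomial $\varphi$ of degree at most $\ell$. Here $[\varphi]$ is the largest modulus of its coefficients.

The statement in [15] uses an integral norm of $\varphi$, which is equivalent to $[\varphi]$ on this finite-dimensional space.

### B. Problem Statement

The nodes $i\in\mathcal V=\{1,\dots,N\}$ evolve as
$$x_{k+1,i}=\hat f_{k,i}(x_{k,i})+E_{1,i}\Delta_{1,k,i}x_{k,i}+a\sum_{j\in\mathcal N_i}\pi_{ij}Gx_{k,j}+\omega_{k,i},\tag{1}$$
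$$y_{k,i}=H_ix_{k,i}+\nu_{k,i},\tag{2}$$
where $x_{k,i}\in\mathbb R^n$, $y_{k,i}\in\mathbb R^r$ and $E_{1,i}\in\mathbb R^{n\times p}$. Node $i$ receives messages from the set $\mathcal N_i\ni i$, and $\pi_{ij}=0$ for $j\notin\mathcal N_i$. The noises are independent, zero-mean and Gaussian, with covariances $Q_i>0$ and $R_i>0$. The initial state is independent of them and has a finite second moment.

An uncertainty is *admissible* if $\|\Delta_{1,k,i}\|\le1$ for all $k$ and $i$. It may be random and state-dependent. The lower bounds will need only deterministic sequences.

**Assumption 1.** The nominal maps $\hat f_{k,i}$ are known, and $\hat f_{k,i}(0)$ is bounded in $k$. For all $k,i,x,x'$, there is a matrix $\Delta$ with $\|\Delta\|\le1$ such that
$$\hat f_{k,i}(x)-\hat f_{k,i}(x')=(F_i+E_{2,i}\Delta)(x-x').\tag{3}$$

This is the description of nonlinearities used in [1], with constant $F_i$ and $E_{2,i}$ as in its Theorem 3. The nominal dynamics is called *linear* if all $E_{2,i}$ vanish.

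**Assumption 2.** The communication graph is strongly connected.

Dropping the index $i$ denotes a stacked vector or a block-diagonal matrix. The matrix $C_i$ selects block $i$, so $x_{k,i}=C_ix_k$. Put
$$A=F+a[\pi_{ij}]\otimes G,\qquad A(\Delta)=A+E_1\Delta_1+E_2\Delta_2 .$$
Here $\Delta=(\Delta_1,\Delta_2)$ ranges over the set $\mathcal D$ of block-diagonal pairs whose blocks have norm at most one.

An *estimator* is any sequence of Borel functions $\hat x_k$ of $y_0,\dots,y_k$. Its error is $e_k=x_k-\hat x_k$. It is *distributed* if $\hat x_{k,i}$ depends only on those $y_{t,j}$ with $t\le k-d(j,i)$, where $d(j,i)$ is the graph distance from $j$ to $i$. This is the information available with one exchange per step.

**Problem 1:** When does an estimator with bounded MSE exist, and can it be distributed?

**Problem 2:** If none exists, how fast must the error grow?

## III. Main Results

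### A. Design of Distributed State Estimators

The design balances two kinds of growth. The worst-case growth rate of node $i$ is
$$\rho_i=\limsup_{m\to\infty}\ \sup_{\Delta^1,\dots,\Delta^m\in\mathcal D}\|C_iA(\Delta^1)\cdots A(\Delta^m)\|^{1/m}.\tag{4}$$
For $S\subseteq\mathcal V$, call a sequence $\eta_0,\dots,\eta_m$ *$S$-silent* if $H\eta_t=0$ for all $t$ and
$$\eta_{t+1}=(A+E_2\Delta_{2,t})\eta_t+E_1\delta_t,\tag{5}$$
where $\|\Delta_{2,t,i}\|\le1$, and $\delta_{t,i}=0$ for $i\notin S$. The other blocks of $\delta_t$ are free. Let $\gamma_m(S)$ be the supremum of $\|\eta_m\|$ over such sequences with $\|\eta_0\|\le1$. Define
$$\zeta(S)=\inf_{m\ge1}\gamma_m(S)^{1/m},\qquad \theta^\star=\min_{S\subseteq\mathcal V}\max\Big\{\zeta(S),\ \max_{j\notin S}\rho_j\Big\}.\tag{6}$$

In (6), the uncertainty is cancelled on $S$ at the price $\zeta(S)$, and is tolerated elsewhere at the price $\rho_j$. The choice $S=\emptyset$ gives $\theta^\star\le\max_i\rho_i$. Since $\zeta$ is nondecreasing in $S$,
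$$\theta^\star<1\iff\zeta(\mathcal U)<1,\qquad\text{where }\ \mathcal U=\{i:\rho_i\ge1\}.$$

Cancellation uses the rank condition and the gain of unknown-input observers [10]–[12]:
$$\operatorname{rank}H_iE_{1,i}=\operatorname{rank}E_{1,i},\qquad i\in S,\tag{7}$$
$$K_i=E_{1,i}(H_iE_{1,i})^\dagger\ \ (i\in S),\qquad K_i=0\ \ (i\notin S).\tag{8}$$
Write $\Gamma=I-KH$ and $\bar A=\Gamma A$, and let $\mathcal O$ be the unobservable subspace of $(\bar A,H)$.

**Lemma 3.** If (7) fails, then $\zeta(S)=\infty$. If (7) holds, then $\Gamma_iE_{1,i}=0$ for $i\in S$, and the $S$-silent sequences are exactly the solutions of
$$\eta_{t+1}=\Gamma(A+E_2\Delta_{2,t})\eta_t\tag{9}$$
with $H\eta_t=0$ for all $t$. In this case $\gamma_m(S)^{1/m}\to\zeta(S)$. If also $E_2=0$, then $\zeta(S)=\mathrm{sr}(\bar A|_{\mathcal O})$.

*Proof.* If (7) fails, a sequence can stay at zero and jump arbitrarily far within $\ker H$ at its last step. If (7) holds, then $\ker H_iE_{1,i}=\ker E_{1,i}$, which gives $\Gamma_iE_{1,i}=0$. Multiplying (5) by $\Gamma$ yields (9). Conversely, (9) has the form (5) by (8). Hence $\gamma_m$ is finite and submultiplicative, and the limit follows. For $E_2=0$ and $m\ge nN$, the silent sequences are the orbits of $\bar A$ in $\mathcal O$. ∎

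Fix a set $S$ satisfying (7). Starting from $\hat x_0=0$, node $i$ computes
$$\begin{aligned}\bar x_{k+1,i}&=\hat f_{k,i}(\hat x_{k,i})+a\sum_{j\in\mathcal N_i}\pi_{ij}G\hat x_{k,j},\\ \hat x_{k+1,i}&=\bar x_{k+1,i}+K_i(y_{k+1,i}-H_i\bar x_{k+1,i}).\end{aligned}\tag{10}$$
Denote the stacked update by $\hat x_{k+1}=g_k(\hat x_k)$. Put $g_{t,s}=g_{t-1}\circ\dots\circ g_s$, with $g_{s,s}$ the identity. The recursion is supplemented by one of two periodic corrections.

*Correction I (linear nominal dynamics).* Let $\tau=nN+2N$ and $\mathcal X_0=\mathbb R^{nN}$. For $l=0,\dots,nN-1$, choose $v_l\in\mathcal X_l\setminus\mathcal O$ and vectors $\alpha_{l,t}$ such that the row
$$\psi_l=\sum_{t=0}^{nN-1}\alpha_{l,t}^\top H\bar A^t$$
satisfies $\psi_lv_l=1$. If $\mathcal X_l=\mathcal O$, take all these vectors to be zero. Set
$$\Psi_l=\bar A^\tau(I-v_l\psi_l),\qquad \mathcal X_{l+1}=\Psi_l\mathcal X_l+\mathcal O,$$
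and extend the gains periodically in $l$. On-line, the network forms the scalar
$$\sigma_l=\sum_{t=0}^{nN-1}\alpha_{l,t}^\top\big(y_{l\tau+t}-H\hat x_{l\tau+t}\big).\tag{11}$$
Each node accumulates its own share of (11). The shares are added along one spanning tree and the total is broadcast along another, which takes fewer than $2N$ steps. At step $(l+1)\tau$, node $i$ adds $C_i\bar A^\tau v_l\sigma_l$ to its estimate. The use of periodic gains to overcome a decentralized structure is in the spirit of [16].

*Correction II (general nominal dynamics).* Fix an integer $M\ge1$ and a weight $\mu>0$. The nodes relay all measurements. Starting from $\tilde z_0=0$, let $z_l$ be the lexicographically least minimizer of
$$J_l(z)=\|z-\tilde z_l\|^2+\mu\sum_{t=lM}^{(l+1)M}\|y_t-Hg_{t,lM}(z)\|^2,\tag{12}$$
and put $\tilde z_{l+1}=g_{(l+1)M,lM}(z_l)$. At step $k=lM+N$, node $i$ resets its estimate to $C_ig_{k,lM}(\tilde z_l)$. The cost (12) is of the moving-horizon type studied in [17].

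> **Algorithm 1** (node $i$, each step)
>
> 1. Exchange the current estimate and the correction data with the neighbors.
> 2. Update the estimate by (10).
> 3. Apply Correction I if $E_2=0$, and Correction II otherwise, when it is due.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\theta>\zeta(S)$. With suitable $M$ and $\mu$, Algorithm 1 is distributed and satisfies, for every realization,
$$\|e_k\|\le c\,\theta^k\|x_0\|+c\sum_{t=0}^k\theta^{k-t}\chi_t,\tag{13}$$
where
$$\chi_t=\|\omega_t\|+\|\nu_t\|+\sum_{j\notin S}\|E_{1,j}\Delta_{1,t,j}x_{t,j}\|.$$

The proof is given in Appendix A.

**Remark 1.** With Correction I, node $i$ performs $O(|\mathcal N_i|n+n^2+nr)$ operations per step and sends $n+1$ numbers. The algorithm of [1] needs $O(|\mathcal N_i|n^3+r^3)$ operations and sends a matrix. On the other hand, the present gains are designed from the whole model, and their tables grow with $N$. Correction II uses the whole model on-line, and (12) need not be convex. No efficiency is claimed for it.

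### B. Boundedness Analysis of MSE

**Theorem 1.** Let Assumptions 1 and 2 hold, let $S$ attain the minimum in (6), and let $\theta>\theta^\star$. With suitable $M$ and $\mu$, Algorithm 1 satisfies
$$\mathbb E\|e_k\|^2\le c\max\{1,\theta^{2k}\}$$
for all $k$ and all admissible uncertainties.

The proof is given in Appendix B. The next theorem is the main result.

**Theorem 2.** Fix the matrices and coupling coefficients in (1)–(3).

**(a)** If $\theta^\star<1$ and Assumption 2 holds, then for every nominal dynamics satisfying Assumption 1 there is a distributed estimator whose MSE is bounded uniformly over time and over all admissible uncertainties.

**(b)** If $\theta^\star\ge1$, then there are a nominal dynamics satisfying Assumption 1 and times $T_1<T_2<\cdots$ with the following property. For every estimator, some deterministic admissible uncertainty gives
$$\limsup_{q\to\infty}\ \mathbb P\{\|e_{T_q}\|\ge q\}\ge\tfrac14 .$$
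In particular, $\limsup_k\mathbb E\|e_k\|^2=\infty$. If $E_2=0$, every nominal dynamics satisfying Assumption 1 has this property.

Part (a) is Theorem 1 with $\theta<1$. Part (b) is proved in Appendices C and D.

**Remark 2.** The criterion of [1, Theorem 3] serves to provide a gain $\tilde K$ with
$$\sup_{\Delta_2}\|(I-\tilde KH)(A+E_2\Delta_2)\|<1 .$$
A $\emptyset$-silent sequence satisfies $\eta_{t+1}=(I-\tilde KH)(A+E_2\Delta_{2,t})\eta_t$. Hence any such contraction implies $\zeta(\emptyset)<1$. By (13) with $S=\emptyset$, this weaker condition already gives a bounded MSE in both cases treated in [1], namely a zero or a bounded uncertain term. More generally, by part (b), every criterion that guarantees a bounded MSE throughout the model class must imply $\theta^\star<1$.

**Remark 3.** For $E_2\ne0$, the nominal dynamics constructed in part (b) is affine and time-varying, and a particular nonlinearity may be more benign. The converse also relies on time variation of $\Delta_1$. It makes no claim about uncertainties known to be constant.

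The numbers $\rho_i$ and $\zeta(S)$ resemble joint spectral radii, and no efficient method for computing them in general is claimed. The criterion simplifies when every node sees a non-decaying mode of $A$. This happens, for example, if the $F_i$ are identical with $\mathrm{sr}(F_i)\ge1$ and $\sum_j\pi_{ij}=0$ for all $i$.

**Corollary 1.** Let Assumption 1 hold, and suppose that $C_iA^m\not\to0$ for every $i$. Take $S=\mathcal V$ in (7) and (8).

1. The criterion $\theta^\star<1$ is equivalent to $\zeta(\mathcal V)<1$. It is unchanged when $E_1$ is multiplied by any positive number, however small.
2. If $E_2=0$, it holds if and only if (7) holds and $(\bar A,H)$ is detectable.
3. If it holds and $\operatorname{rank}E_{1,i}=r$ for all $i$, then (10) has bounded MSE without any correction, also when $E_2\neq0$.

*Proof.* Taking $\Delta=0$ in (4) gives $\mathcal U=\mathcal V$. The number $\zeta(\mathcal V)$ depends on $E_1$ only through its range, which proves the first claim. The second follows from Lemma 3. In the third case $HK=I$, so $H\Gamma=0$. Every solution of (9) is then silent from $t=1$ on, so (9) is uniformly exponentially stable. The error of (10) obeys (9) with the input $\Gamma\omega_k-K\nu_{k+1}$. ∎

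### C. Growth Analysis of MSE

Define the minimax error
$$\mathcal R_k=\inf_{\hat x_k}\ \sup_{\Delta_1}\ \mathbb E\|e_k\|^2,$$
over all estimators and all deterministic admissible uncertainties.

**Theorem 3.** Let Assumptions 1 and 2 hold with $E_2=0$. Then
$$\lim_{k\to\infty}\mathcal R_k^{1/(2k)}=\max\{1,\theta^\star\}.$$
Algorithm 1, with a minimizing set $S$ in (6), attains this rate against all admissible uncertainties.

The proof is given in Appendix E. Thus, for linear nominal dynamics, neither a central unit nor learning of the uncertainty can improve the exponent.

## IV. Illustrative Example

Consider a ring with an even number $N\ge4$ of nodes, $\pi_{i,i\pm1}=1/2$ and all other $\pi_{ij}$ zero. Let
$$F_i=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad E_{1,i}=\epsilon\begin{bmatrix}1\\b\end{bmatrix},\quad E_{2,i}=\begin{bmatrix}0\\\sigma\end{bmatrix},$$
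with $H_i=[1\ \ 0]$, $Q_i=I$, $R_i=1$, $a,b,\epsilon>0$ and $\sigma\ge0$. One possible nominal map is $F_ix+E_{2,i}\sin x(2)$. The local matrix is singular and the uncertain term is unbounded, so the results of [1] do not apply.

**Part 1: The threshold.** Each node contains an integrator, so $\mathcal U=\mathcal V$. The second components $u_t\in\mathbb R^N$ of a $\mathcal V$-silent sequence satisfy
$$u_{t+1}=\big(a[\pi_{ij}]-bI+\sigma D_t\big)u_t,$$
with $D_t$ diagonal and $\|D_t\|\le1$. The matrix has norm at most $a+b+\sigma$. The alternating vector with $D_t=-I$ attains this rate. Hence a bounded MSE is achievable throughout the class if and only if
$$a+b+\sigma<1 .$$
In that case (10) with $K_i=[1\ \ b]^\top$ suffices. For $k\ge1$, the first error component is $-\nu_{k,i}$. Minkowski's inequality applied to the second gives
$$\limsup_k\mathbb E\|e_{k,i}\|^2\le1+\Big(\frac{b+\sigma+\sqrt{1+2b^2}}{1-a-b-\sigma}\Big)^2,$$
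independently of $N$ and $\epsilon$.

**Part 2: A mixed network.** Add a node $0$ that communicates with node $1$ in both directions. Take $F_0=I/2$, $E_{1,0}=[0\ \ 1/4]^\top$, $E_{2,0}=0$, $H_0=[1\ \ 0]$, $\pi_{10}=1$ and $\pi_{0j}=0$. The network is not stable, and its uncertainties cannot all be cancelled because $H_0E_{1,0}=0$. Neither approach of Section I applies by itself.

However, $\rho_0\le3/4$, so $\mathcal U$ is the ring. In a $\mathcal U$-silent sequence, node $0$ decays as $2^{-t}$. The exact threshold is therefore still $a+b+\sigma<1$.

**Part 3: Growth rates.** Return to the ring with $\sigma=0$ and $a=1$. Consider the box $|x_i(1)|\le0.8$, $|x_i(2)|\le0.6$. Every $A(\Delta)$ maps it into the box with half-widths $1.4+\epsilon$ and $0.6+\epsilon b$. Equality holds at the positive corner with $\Delta_{1,i}=[0.8\ \ 0.6]$. In the following cases the two boxes are proportional, which determines $\rho_i$.

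| $\epsilon$ | $b$ | $\rho_i$ | $\zeta(\mathcal V)$ | $\theta^\star$ | An optimal $S$ |
|---|---|---|---|---|---|
| 1 | 1.2 | 3 | 2.2 | 2.2 | $\mathcal V$ |
| 0.2 | 3 | 2 | 4 | 2 | $\emptyset$ |

Thus either term in (6) can decide the rate.

## V. Conclusions

For the class (1)–(3) on a strongly connected graph, a bounded MSE is achievable exactly when the uncertainty can be cancelled, with exponentially stable zero dynamics, at all nodes that are not robustly stable. One exchange per step then suffices. For linear nominal dynamics, the same index gives the optimal growth rate of the error. The growth rate for nonlinear nominal dynamics and the exact criterion for constant uncertainties are not settled here.

## Appendix A: Proof of Proposition 1

Since $x_{k+1}=\Gamma x_{k+1}+K(y_{k+1}-\nu_{k+1})$,
$$x_{k+1}-g_k(x_k)=\Gamma(E_1\Delta_{1,k}x_k+\omega_k)-K\nu_{k+1}.$$
By Lemma 3, this vector has norm at most $c(\chi_k+\chi_{k+1})$. By (3), the difference of two trajectories of the maps $g_k$ solves (9), so these maps are uniformly Lipschitz. Hence, over windows of bounded length,
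$$\|x_t-g_{t,s}(x_s)\|\le c\sum_{u=s}^t\chi_u .\tag{14}$$

**Part 1: Correction I.** The scheme is distributed by construction. By (11) and (14),
$$\|e_{(l+1)\tau}-\Psi_le_{l\tau}\|\le c\sum_{t=l\tau}^{(l+1)\tau}\chi_t .$$
The matrix $\Psi_l$ annihilates $v_l$ and equals $\bar A^\tau$ on the invariant subspace $\mathcal O$. So $\dim(\mathcal X_l/\mathcal O)$ decreases strictly until it is zero.

Therefore $\Psi_{nN-1}\cdots\Psi_0$ maps the whole space into $\mathcal O$ and equals $\bar A^{\tau nN}$ there. Its spectral radius is $\zeta(S)^{\tau nN}<\theta^{\tau nN}$. This gives (13) at the multiples of $\tau$, and (14) covers the steps in between.

**Part 2: Correction II.** By Lemma 3, choose $M$ with $\gamma_M(S)<\theta^M/2$. There is $\mu>0$ such that all solutions of (9) satisfy
$$\|\eta_M\|\le\frac{\theta^M}2\Big(\|\eta_0\|^2+\mu\sum_{t=0}^M\|H\eta_t\|^2\Big)^{1/2}.\tag{15}$$
Otherwise, take violating solutions with $\|\eta_0\|=1$ and $\mu\to\infty$. By compactness, a subsequence converges to a silent sequence with $\|\eta_M\|\ge\theta^M/2$, a contradiction.

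The cost (12) is continuous and coercive, so $z_l$ exists and is measurable. Apply (15) to the difference of the trajectories starting from $z_l$ and $x_{lM}$. By the triangle inequality and the optimality of $z_l$, the square root in (15) is at most
$$J_l(z_l)^{1/2}+J_l(x_{lM})^{1/2}\le2J_l(x_{lM})^{1/2}.$$
Together with (14), this yields
$$\|x_{(l+1)M}-\tilde z_{l+1}\|\le\theta^M\|x_{lM}-\tilde z_l\|+c\sum_{t=lM}^{(l+1)M}\chi_t .$$
For $lM+N\le k<(l+1)M+N$, one has $\hat x_k=g_{k,lM}(\tilde z_l)$. The same holds with $l=0$ for $k<N$. Iterating the last inequality and using (14) gives (13).

Finally, $\tilde z_l$ depends only on $y_0,\dots,y_{lM}$, which reach all nodes by step $lM+N$. The map $C_ig_{k,lM}$ involves $y_{t,j}$ only if $d(j,i)\le k-t$. So the estimator is distributed. ∎

## Appendix B: Proof of Theorem 1

Choose $\theta'\in(\theta^\star,\theta)$ and put $\bar\theta=\max\{1,\theta\}$. By (3) with $x'=0$,
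$$x_{k+1}=A(\Delta^k)x_k+\hat f_k(0)+\omega_k$$
for some $\Delta^k\in\mathcal D$ depending on the realization. For $j\notin S$, one has $\rho_j<\theta'$, so (4) gives
$$\|x_{t,j}\|\le c\,\theta'^{\,t}\|x_0\|+c\sum_{s<t}\theta'^{\,t-1-s}(1+\|\omega_s\|).$$
Minkowski's inequality yields $(\mathbb E\chi_t^2)^{1/2}\le c\bar\theta^t$. Now apply (13) with $\theta'$. Since $\theta'<\bar\theta$, it follows that $(\mathbb E\|e_k\|^2)^{1/2}\le c\bar\theta^k$. ∎

## Appendix C: An Indistinguishability Lemma

Both lower bounds use the following version of Le Cam's two-point method [18]. Throughout, the $\Theta_{k,i}$ are uniform on the Frobenius unit ball of $\mathbb R^{p\times n}$. They are independent of each other, of $x_0$ and of the noises.

**Lemma 4.** Let the nominal dynamics be
$$\hat f_{k,i}(x)=(F_i+E_{2,i}\Delta_{2,k,i})x+\hat f_{k,i}(0)\tag{16}$$
with deterministic $\Delta_{2,k}$. Let the $\Delta_{1,k}$ be independent over $k$ and independent of $x_0$ and the noises. For $k_0\le k<T$, suppose that
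$$\Delta_{1,k,i}=\Delta^0_{k,i}+\epsilon_k\Theta_{k,i}\ \ (i\in S),\qquad \Delta_{1,k,i}=0\ \ (i\notin S),$$
where $\Delta^0_{k,i}$ and $\epsilon_k>0$ are deterministic and $\|\Delta^0_{k,i}\|+\epsilon_k\le1$. On this window, let deterministic vectors satisfy
$$\xi_{k_0}=0,\qquad \xi_{k+1}=(A+E_2\Delta_{2,k})\xi_k+E_1\delta_k+h_k,\qquad H\xi_{k+1}=0,\tag{17}$$
with $\delta_{k,i}=0$ for $i\notin S$. Then every estimator satisfies
$$\mathbb P\{\|e_T\|\ge\|\xi_T\|/2\}\ge(1-D_1-D_2)/2,$$
where
$$D_1=\frac12\Big(\sum_{k=k_0}^{T-1}\|h_k\|^2_{Q^{-1}}\Big)^{1/2},\qquad D_2=\sum_{k=k_0}^{T-1}\sum_{i\in S}\mathbb E\min\Big\{1,\frac{pn(\|\xi_k\|+\|\delta_k\|)}{\epsilon_k\|x_{k,i}\|}\Big\}.$$
The minimum is read as one if $x_{k,i}=0$.

*Proof.* Construct a second trajectory $\tilde x$ that equals $x$ up to step $k_0$ and has the same measurement noise. On the window, its process noise is $\omega_k+h_k$. Its uncertainty $\tilde\Delta_{1,k}$ has the same law as $\Delta_{1,k}$, conditionally on the past.

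Suppose that $\tilde x_k=x_k+\xi_k$. For $i\in S$, compare the conditional laws of
$$\Delta_{1,k,i}x_{k,i}+\delta_{k,i}\quad\text{and}\quad\tilde\Delta_{1,k,i}\tilde x_{k,i}.$$
By rotational invariance, each is the law of the first column of a matrix that is uniform on a ball in $\mathbb R^{p\times n}$. The radii are $\epsilon_k\|x_{k,i}\|$ and $\epsilon_k\|\tilde x_{k,i}\|$. The centers are at distance $\|\Delta^0_{k,i}\xi_{k,i}-\delta_{k,i}\|$.

Let $s$ be the larger radius and $w=\|\xi_k\|+\|\delta_k\|$. If $w<s$, both balls contain a common ball of radius $s-w$. The total variation distance is then at most $1-(1-w/s)^{pn}\le pnw/s$.

Couple the two vectors maximally, independently over $i$ and independently of the noises. If all pairs agree, then $\tilde x_{k+1}=x_{k+1}+\xi_{k+1}$. After a disagreement, continue independently.

Thus $\tilde x=x+\xi$ on the whole window with probability at least $1-D_2$. On that event the measurements coincide, so one of the two estimation errors is at least $\|\xi_T\|/2$. By Pinsker's inequality for the shifted Gaussian noise, the joint laws of states and measurements in the two systems are within total variation distance $D_1$. The claim follows. ∎

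## Appendix D: Proof of Theorem 2(b)

Assume $\zeta(\mathcal U)\ge1$.

**Part 1: Simultaneous excitation.** For a row vector $\phi$ and a sequence $A_{-1},A_{-2},\dots$ in $A(\mathcal D)$, put
$$\Sigma(\phi)=\sum_{l\ge0}\|\phi A_{-1}\cdots A_{-l}\|^2 .$$
Let $V(\phi)$ be its supremum over all sequences, and let $W=\{\phi:V(\phi)<\infty\}$. Then
$$V(\phi)=\|\phi\|^2+\sup_{\Delta\in\mathcal D}V(\phi A(\Delta)).\tag{18}$$
So $W$ is a subspace invariant under all $A(\Delta)$. Since $V^{1/2}$ is a norm on $W$, one has $V\le c\|\cdot\|^2$ there. By (18), $V(\phi A(\Delta))\le(1-1/c)V(\phi)$ on $W$, as in Datko's argument [19]. Consequently, $i\notin\mathcal U$ if and only if all rows of $C_i$ lie in $W$. For each $i\in\mathcal U$, fix a row $\phi_i\notin W$ of $C_i$.

If $\phi\notin W$, then $\phi A(\Delta)\notin W$ for some $\Delta$, since otherwise (18) would be finite. Iteration gives:

**(P1)** For $\phi\notin W$ and every $m$, the condition $\phi A(\Delta^1)\cdots A(\Delta^m)\in W$ defines a proper algebraic subset of the parameters.

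Now fix $\phi\notin W$ and a number $s$. The parameter sequences with $\Sigma(\phi)>s$ form an open subset of the compact space $\mathcal D^{\mathbb N}$. This subset is dense. Indeed, by (P1), any finite prefix can be perturbed so that it keeps $\phi$ outside $W$, and it can then be continued to make the sum exceed $s$. Baire's theorem gives:

**(P2)** For finitely many rows outside $W$, a single sequence makes $\Sigma$ infinite on all of them.

**Part 2: A large hidden displacement.** For every $q$, there is a solution of (17) on some window $0,\dots,m$, with $S=\mathcal U$, $\|\xi_m\|\ge2q$ and $D_1<1/4$. There are two cases.

If $\sup_m\gamma_m(\mathcal U)=\infty$, take a silent sequence with $\|\eta_0\|\le1$ and a very large last term. Put $\xi_{t+1}=s\eta_t$ with a small fixed $s>0$. The only nonzero $h_t$ is $h_0=s\eta_0$.

Otherwise $1\le\gamma_m(\mathcal U)\le\bar\gamma$ for all $m$ and some finite $\bar\gamma$. Take a silent sequence with $\|\eta_0\|\le1$ and $\|\eta_m\|\ge1/2$, and put
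$$\xi_t=s\,t\,m^{-1/2}\eta_t,\qquad h_t=s\,m^{-1/2}\eta_{t+1}.$$
Then $\sum_t\|h_t\|^2\le s^2\bar\gamma^2$ and $\|\xi_m\|\ge s\sqrt m/2$. Choose $s$ small and then $m$ large.

In both cases, a small change of the $\Delta_{2,t}$ can be absorbed into the $h_t$ while keeping $D_1<1/4$. By (P1), choose such a change, together with matrices $\Delta_{1,t}$, so that
$$\phi_{i,t}:=\phi_iA_{t-1}\cdots A_0\notin W\qquad(i\in\mathcal U,\ 0\le t<m),\tag{19}$$
where $A_t=A(\Delta_{1,t},\Delta_{2,t})$. For $j\notin\mathcal U$, the block $\Delta_{1,t,j}$ contributes to $A_t$ a matrix whose rows lie in $W$. Setting these blocks to zero therefore preserves (19).

**Part 3: One stage.** By (P2), fix a sequence $A_{-1},A_{-2},\dots$ with $\Sigma(\phi_{i,t})=\infty$ for all rows in (19). For this sequence, $W'=\{\phi:\Sigma(\phi)<\infty\}$ is a subspace.

Keep the $\Delta_{2,t}$, and replace the $\Delta_{1,t,i}$, $i\in\mathcal U$, by fresh random matrices $\Theta$. The condition $\phi_{i,t}\in W'$ is algebraic in these matrices and fails at one point. Hence $\Sigma(\phi_{i,t})=\infty$ almost surely.

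Starting at a given step $t_0$, apply the parameters of $A_{-L},\dots,A_{-1}$. Then apply the random window, beginning at $k_0=t_0+L$. Conditionally on $x_{t_0}$ and the uncertainties, $\phi_ix_{k_0+t}$ is Gaussian with variance at least
$$\lambda_{\min}(Q)\sum_{l=0}^{L-1}\|\phi_{i,t}A_{-1}\cdots A_{-l}\|^2 .$$
This tends to infinity almost surely as $L\to\infty$. Whatever the conditional mean, $\|x_{k_0+t,i}\|\to\infty$ in probability for $i\in\mathcal U$ and $t<m$.

So $D_2\le1/4$ for large $L$. Lemma 4, with $\Delta^0=0$ and $\epsilon_k=1$, shows that every estimator satisfies
$$\mathbb P\{\|e_{T_q}\|\ge q\}\ge\tfrac14,\qquad T_q=k_0+m.\tag{20}$$

**Part 4: Concatenation.** Run the stages $q=1,2,\dots$ one after another. This defines one nominal dynamics (16), with any prescribed bounded offsets $\hat f_k(0)$. It also defines a random admissible uncertainty that is independent of $x_0$ and the noises. By (20) and the reverse Fatou lemma, every estimator satisfies
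$$\mathbb E\Big[\limsup_q\ \mathbb P\{\|e_{T_q}\|\ge q\mid\Delta_1\}\Big]\ge\tfrac14 .$$
Some realization of $\Delta_1$ therefore has the stated property. If $E_2=0$, every nominal dynamics has the form (16). ∎

## Appendix E: Proof of Theorem 3

The upper bound follows from Theorem 1, because Correction I does not depend on $\theta$. Taking $\Delta_1=0$ and revealing $x_{k-1}$ gives
$$\mathcal R_k\ge\operatorname{Tr}(Q^{-1}+H^\top R^{-1}H)^{-1}>0 .$$
It remains to show that $\mathcal R_T\ge\theta^{2T}/16$ for all large $T$ whenever $1<\theta<\theta^\star$.

Put $S=\{i:\rho_i>\theta\}$. By (6), $S\ne\emptyset$ and $\zeta(S)>\theta$. In this appendix, $\Delta_k$ stands for $\Delta_{1,k}$, and $\Phi(k,t)$ is the transition matrix of $A+E_1\Delta_k$.

**Part 1: A periodic uncertainty for each node.** Fix $i\in S$. Let $W_i$ be the span of the rows of all products $C_iA(\Delta^1)\cdots A(\Delta^m)$, $m\ge0$. This space is invariant, and the joint spectral radius on it is at least $\rho_i$.

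By Lemma 1, some product $\Pi$ of length $P$ has spectral radius greater than $\theta^P$ on $W_i$. By continuity, its uncertainty blocks can be taken of norm less than one. By passing to powers, $P$ can be taken the same for all $i\in S$.

Let $X$ be the spectral subspace of $\Pi$ for the eigenvalues of modulus greater than $\theta^P$. A left eigenvector for such an eigenvalue does not annihilate $X$, and one of them lies in the complexification of $W_i$. Hence
$$C_i\Pi_0X\ne\{0\}\tag{21}$$
for some product $\Pi_0$ of length $m_0\ge0$.

For any $P$-periodic uncertainty, define $X$ in the same way from $\Pi=\Phi(P,0)$. Call $(j,t)\in\mathcal V\times\mathbb Z_P$ *fast* if $C_j\Phi(t,0)X\ne\{0\}$. This depends only on $t$ modulo $P$, because $\Pi X=X$. Equivalently,
$$\limsup_m\|C_j\Phi(t+mP,0)\|^{1/(mP)}>\theta .$$
A time shift of the uncertainty shifts its set of fast vertices, since
$$\|C_j\Phi(k,0)\|\le c\|C_j\Phi(k,1)\|\le c\|C_j\Phi(k-P,0)\|.$$

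**Part 2: Merging the uncertainties.** Put $M_{ij}(s)=C_iA^{s-1}C_j^\top E_{1,j}$ for $s\ge1$. Draw an edge from $(j,t)$ to $(i,t+s)$ in $\mathcal V\times\mathbb Z_P$ whenever $M_{ij}(s)\ne0$. Call a set *closed* if no edge leaves it. Solutions of the homogeneous system satisfy
$$x_{k,i}=C_iA^kx_0+\sum_{t<k}\sum_jM_{ij}(k-t)\Delta_{t,j}x_{t,j}.$$
If $(i,k)$ lies outside a closed set, only vertices outside that set contribute to the sum. Induction on $k$ gives:

**(P3)** Let $Z$ be closed. Let $x$ and $x'$ be homogeneous solutions under $\Delta$ and $\Delta'$ with $x_0=x_0'$. If $\Delta'_{t,j}x_{t,j}=\Delta_{t,j}x_{t,j}$ outside $Z$, then $x'=x$ outside $Z$.

For the periodic uncertainty of node $i$, let $Z$ be the smallest closed set containing its fast vertices. Solutions starting in $X$ vanish outside $Z$. By (P3), they vanish there under every other uncertainty as well. Thus (21) forces $(i,m_0)\in Z$.

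List all time shifts of these uncertainties, for all $i\in S$, as $\Delta^{(1)},\Delta^{(2)},\dots$. Let $X_l$ and $Z_l$ be the corresponding subspaces and closed sets. The union of the $Z_l$ is shift-invariant, so it equals $S'\times\mathbb Z_P$ for some $S'\supseteq S$.

Define $\Delta^0$ at a vertex to be $\Delta^{(l)}$, where $l$ is the least index such that $Z_l$ contains the vertex. Put $\Delta^0=0$ at the nodes outside $S'$.

Take a vertex whose least index is $l$. It is reachable from a vertex $u$ that is fast for $\Delta^{(l)}$. The set $Z_{<l}=\bigcup_{l'<l}Z_{l'}$ is closed, so $u\notin Z_{<l}$. At each vertex outside $Z_{<l}$, either $\Delta^0=\Delta^{(l)}$ or all $\Delta^{(l)}$-solutions starting in $X_l$ vanish. By (P3), these solutions keep their values at $u$ under $\Delta^0$. Hence $u$ is fast for $\Delta^0$.

It follows that every vertex of $S'\times\mathbb Z_P$ is reached from a $\Delta^0$-fast vertex by a path, possibly empty, within $S'\times\mathbb Z_P$. Fix one such path for each vertex. Let $\ell\ge1$ bound the sum of the lags $s$ along each of them.

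**Part 3: Fast vertices survive a decaying perturbation.** Let $\Phi^0$ be the transition matrix for $\Delta^0$. Choose $\theta_1>\theta$ so that $\Phi^0(P,0)$ has no eigenvalue with modulus in $(\theta^P,\theta_1^P]$. Choose $\beta>1$ with $\beta^{\ell+4}\theta\le\theta_1$. Use the random uncertainty
$$\Delta_{k,i}=\Delta^0_{k,i}+\epsilon_k\Theta_{k,i}\ \ (i\in S'),\qquad\Delta_{k,i}=0\ \ (i\notin S'),\qquad\epsilon_k=\epsilon_0\beta^{-k}.$$
It is admissible for small $\epsilon_0$. The claim is that, for small $\epsilon_0$, uniformly over the realizations,
$$\|C_j\Phi(t,0)\|\ge\theta_1^t\quad\text{for all large $t$ such that $(j,t)$ is fast for $\Delta^0$}.\tag{22}$$

The argument is the standard roughness argument for dichotomies [20]. Given a fast vertex, choose a complex generalized eigenspace of $\Phi^0(P,0)$ that is visible at this vertex and whose eigenvalue has modulus $\varrho^P$, with $\varrho>\theta_1$. Let the columns of $Y_0$ be a basis of it, and put $Y_k=\Phi^0(k,0)Y_0$. For all $k$, and for $t$ in the residue class of the vertex,
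$$\|Y_k\|\le c(k+1)^{nN}\varrho^k,\qquad\|C_jY_t\|\ge c^{-1}(t+1)^{-nN}\varrho^t .$$

Pick $\kappa\in(\varrho/\beta,\varrho)$ such that $\kappa^P$ is not the modulus of an eigenvalue. On matrix sequences with the norm $\sup_{k\ge0}\kappa^{-k}\|U_k\|$, the operator
$$U\mapsto\big(U_{k+1}-(A+E_1\Delta^0_k)U_k\big)_{k\ge0}$$
has a bounded right inverse. It is obtained by summing the spectral part below $\kappa^P$ forward in time and the part above $\kappa^P$ backward in time.

By a Neumann series, for small $\epsilon_0$ the operator with $\Delta$ in place of $\Delta^0$ has a uniformly bounded right inverse too. Apply it to the sequence $E_1(\Delta_k-\Delta^0_k)Y_k$, which is $O(\kappa^k)$. This gives $U_k=O(\kappa^k)$ such that
$$Y_k+U_k=\Phi(k,0)(Y_0+U_0).$$
Since $\kappa<\varrho$ and $\theta_1<\varrho$, (22) follows.

**Part 4: All nodes of $S'$ are large.** Fix $i\in S'$ and a large $k$. By Part 2, there is a path
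$$(j,t)=(j_0,t_0),\ \dots,\ (j_m,t_m)=(i,k)$$
with $(j,t)$ fast and $0\le k-t\le\ell$.

Conditionally on $x_0$ and the uncertainties, $x_{t,j}$ is Gaussian. The noise $\omega_0$ enters it through $C_j\Phi(t,1)$, whose norm is at least $\theta_1^t/c$ by (22). Therefore
$$\mathbb P\{\|x_{t,j}\|\le\beta^{-k}\theta_1^t\}\le c\beta^{-k}.\tag{23}$$

If the path is nonempty, condition instead on $x_t$ and $\omega_t,\dots,\omega_{k-1}$. Then $x_{k,i}$ is a polynomial of degree at most $\ell$ in the entries of $\Delta_t,\dots,\Delta_{k-1}$. The part containing exactly the blocks along the path is
$$M_{j_mj_{m-1}}(t_m-t_{m-1})\,\Delta_{t_{m-1},j_{m-1}}\cdots M_{j_1j_0}(t_1-t_0)\,\Delta_{t_0,j_0}\,x_{t,j}.$$
Its coefficients are all the products of one entry from each matrix $M$ and one entry of $x_{t,j}$. So some coefficient has modulus at least $\|x_{t,j}\|/c$.

After the change of variables from $\Delta$ to $\Theta$, some coefficient has modulus at least $\epsilon_k^\ell\|x_{t,j}\|/c$. Lemma 2 gives
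$$\mathbb P\{\|x_{k,i}\|<c^{-1}\beta^{-k}\epsilon_k^\ell\|x_{t,j}\|\}\le c\beta^{-k/\ell}.$$
Combining this with (23), outside an event of probability at most $c\beta^{-k/\ell}$,
$$\epsilon_k\|x_{k,i}\|\ge c^{-1}\beta^{-(\ell+3)k}\theta_1^k\ge c^{-1}\beta^k\theta^k.\tag{24}$$
For an empty path, (24) follows from (23) alone.

**Part 5: Conclusion.** Construct a solution of (17) on $k_0,\dots,T$ as follows.

If (7) fails for $S$, let $\xi_k=0$ for $k<T$. Choose $\xi_T=E_1\delta_{T-1}\in\ker H$ of norm $\theta^T$, with $\delta_{T-1}$ a multiple of a fixed vector supported on $S$.

If (7) holds, Lemma 3 provides an eigenpair $\bar Av=\lambda v$ with $Hv=0$ and $|\lambda|=\zeta(S)>\theta$. Normalize it so that $\|\operatorname{Re}v\|=1$, and put
$$\xi_k=\theta^T\operatorname{Re}(\lambda^{k-T}v),\qquad k_0<k\le T.$$
The only nonzero $h_k$ is $h_{k_0}=\xi_{k_0+1}$, which tends to zero as $T\to\infty$.

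In both cases $\|\xi_T\|=\theta^T$ and $\|\xi_k\|+\|\delta_k\|\le c\theta^k$, with $c$ independent of $k_0$ and $T$. Apply Lemma 4 with the set $S'$. By (24),
$$D_2\le c\sum_{k\ge k_0}\beta^{-k/\ell}\le\tfrac14$$
for a large fixed $k_0$. Also $D_1\le1/4$ for all large $T$.

Every estimator therefore satisfies $\mathbb P\{\|e_T\|\ge\theta^T/2\}\ge1/4$ under the random uncertainty. This uncertainty is independent of $x_0$ and the noises, so the supremum over deterministic sequences is at least the average. Hence $\mathcal R_T\ge\theta^{2T}/16$. ∎

## References

[1] P. Duan, Q. Wang, Z. Duan, and G. Chen, "A distributed optimization scheme for state estimation of nonlinear networks with norm-bounded uncertainties," *IEEE Trans. Autom. Control*, 2022. Numbering follows arXiv:2011.13206.

[2] L. Xie, Y. C. Soh, and C. E. de Souza, "Robust Kalman filtering for uncertain discrete-time systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

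[3] A. H. Sayed, "A framework for state-space estimation with uncertain models," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[4] J. Hu, Z. Wang, S. Liu, and H. Gao, "A variance-constrained approach to recursive state estimation for time-varying complex networks with missing measurements," *Automatica*, vol. 64, 2016.

[5] W. Li, Y. Jia, and J. Du, "Non-augmented state estimation for nonlinear stochastic coupling networks," *Automatica*, vol. 78, 2017.

[6] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820.

[7] Y. Zhang, B. Chen, L. Yu, and D. W. C. Ho, "Distributed estimation for interconnected systems with arbitrary coupling structures," arXiv:2206.00221.

[8] C. Gatke, J. D. Schiller, and M. A. Müller, "Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems," arXiv:2604.07081.

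[9] Y. Marani and K. H. Johansson, "Distributed learning-based contraction observer for interconnected autonomous nonlinear systems," arXiv:2612.16833.

[10] J. Chen and R. J. Patton, *Robust Model-Based Fault Diagnosis for Dynamic Systems*. Kluwer, 1999.

[11] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[12] M. E. Valcher, "State observers for discrete-time linear systems with unknown inputs," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[13] R. Zhao, G. Yang, T. Parisini, and B. Chen, "Distributed unknown input observer design: A geometric approach," arXiv:2603.18335.

[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

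[16] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[17] A. Alessandri, M. Baglietto, and G. Battistelli, "Moving-horizon state estimation for nonlinear discrete-time systems: New stability results and approximation schemes," *Automatica*, vol. 44, 2008.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.

[20] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.
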